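# Identification of Insurance Models with Unknown Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies insurance models in which each insuree has his own unknown utility function. We show that choices between two deductible contracts, together with claims, identify the joint distribution of the entire utility function, the expected number of accidents as the insuree perceives it, and the realized number. Heterogeneity may be infinite-dimensional, and beliefs need be neither Poisson nor correct. The result assumes expected utility, uniformly analytic utilities, thin-tailed beliefs, no moral hazard, and exogenous variation in premiums and deductibles, which may be local. It also requires an observed damage distribution that is nowhere analytic, which is the generic case. With uniform damages, no bounded number of coverages suffices. A second result needs no condition of analyticity on utilities or damages. Suppose that insurees know their Poisson risk and that, given risk, they are ordered by a bounded absolute risk aversion that is nonincreasing in wealth. Then pairs of contracts from a bounded set identify utility over arbitrarily large losses, provided the range of premiums exceeds twice the smallest deductible.

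## 1 Introduction

Deductible choices are a main source of field evidence on attitudes toward risk. See Cohen and Einav (2007), Sydnor (2010) and the survey by Barseghyan, Molinari, O'Donoghue and Teitelbaum (2018). They are hard to interpret because a low deductible may reveal high risk, high risk aversion or pessimism. Aryal, Perrigne and Vuong (2016), hereafter APV, separate the first two. They show that the number of claims, combined with an excluded variable of full support, identifies the joint distribution of risk and risk aversion when only two coverages are offered. Their insurees have constant absolute risk aversion (CARA) and know their Poisson accident rate. APV point out the difficulty of identifying the utility function itself, and Aryal, Perrigne, Vuong and Xu (2025) extend the analysis to other parametric families. Any conclusion about other stakes or other contracts thus rests on a functional form.

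In this paper, we identify the distribution of the utility functions. A count of dimensions suggests that this cannot be done. A menu of two coverages is described by four numbers, whereas an insuree is described by infinitely many: risk aversion, prudence, temperance and so on. The way out comes from the random damage in the APV model. As the deductible rises, the loss retained by the insuree moves along a curve in the space of lotteries, at a speed equal to the probability that a damage exceeds the deductible. When utilities are uniformly analytic, the moments of willingness to pay are analytic functions of the lottery. We show that an analytic function vanishing on a piece of this curve vanishes at every lottery, unless the damage distribution is itself analytic on some interval. A short range of deductibles then reveals the demand for contracts that were never offered.

We consider four data scenarios, all with exogenous menus and no moral hazard. The first two assume uniformly analytic utilities and leave their distribution unrestricted. In the first, two coverages are offered and the damage distribution is nowhere analytic. We identify the joint distribution of utility, perceived risk and claims (Proposition 1). This is our main result. It makes both CARA and the insuree's knowledge of his risk testable. The second scenario drops the condition on damages. With uniform damages, menus of bounded size never suffice (Proposition 2). Under Poisson beliefs, menus of unbounded size near full coverage do (Proposition 3).

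The last two scenarios return to two coverages and drop analyticity. As in APV, insurees know their Poisson risk and those with the same risk are ordered by risk aversion. The family of utilities is unknown, apart from absolute risk aversion being bounded and nonincreasing in wealth. If premiums vary by more than twice the smallest deductible, a bounded set of contracts identifies utility over *all* larger losses (Proposition 4). The possibility of several accidents carries the information from modest to large stakes. When damages below the deductible are not reported, we still identify preferences over all coverages with higher premiums and deductibles (Proposition 5).

Several earlier results are close to ours. Gul and Pesendorfer (2006) identify a random expected utility from choices among all lotteries, while our lotteries form a two-parameter family. Chiappori, Salanié, Salanié and Gandhi (2019) identify nonparametric risk preferences from betting data under one-dimensional heterogeneity and single crossing. Section 4 uses their ordering idea (see also Apesteguia, Ballester and Lu, 2017), and adds latent risk and identification beyond the observed stakes. Ericson, Kircher, Spinnewijn and Starc (2021) use variation across insurance menus to separate a perception parameter from a preference parameter. Fox and Gandhi (2016) identify distributions over analytic utility functions under finite support. Hausman and Newey (2016) show how general heterogeneity defeats identification in demand analysis. Lastly, our key lemma adapts an idea from control theory, namely that a single generic input distinguishes analytic systems. See Sussmann (1979) and Sontag and Wang (2008).

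Section 2 presents the model. Sections 3 and 4 treat unrestricted and ordered heterogeneity, respectively. Section 5 discusses the assumptions and the testable restrictions, and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 A Model of Insurance

**The Benchmark Model**

A coverage $(t,d)$ consists of a premium $t\ge0$ and a deductible $d$ per accident. Each accident causes a damage $D$ distributed as $H$ on $[0,\bar d]$. Let $S=1-H$. In APV, an insuree with wealth $w$, CARA coefficient $a$ and Poisson risk $\theta$ has expected utility $-\exp\{-a(w-t)+\theta(\phi^d(a)-1)\}$, where

$$\phi^d(a)=\mathrm E\big[e^{a\min(D,d)}\big]=1+\int_0^d S(\xi)\,ae^{a\xi}\,d\xi. \tag{1}$$

**Model Assumptions**

We let each insuree have his own utility function $U$, with $U'>0$. It is convenient to work with the disutility of a total expense $y\ge0$,

$$k(y)=\frac{U(w)-U(w-y)}{U'(w)}.$$

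Thus $k(0)=0$ and $k'(0)=1$, and $A(y)=k''(y)/k'(y)$ is absolute risk aversion at wealth $w-y$. Wealth need not be observed.

The insuree believes that his number of accidents $N$ has distribution $\pi=(\pi_0,\pi_1,\ldots)$. We call its mean $\mu$ his *perceived risk*, and we write $G(z)=\sum_j\pi_jz^j$. His expected disutility is

$$V(t,d)=\mathrm E\big[k(t+L(d))\big],\qquad L(d)=\sum_{i=1}^N\min(D_i,d). \tag{2}$$

The realized number of accidents is $J$. It need not be distributed as $\pi$.

**Assumption A1:**

*(i) Each insuree chooses the offered coverage that minimizes (2), breaking ties toward the lower deductible.*

*(ii) Damages are i.i.d. as $H$, independently of $(k,\pi)$, the number of accidents and the menu. Insurees know $H$. It is continuous, with $H(0)=0$ and $S>0$ on $[0,\bar d)$.*

*(iii) The menu is independent of $(k,\pi,J)$.*

Assumption A1-(iii) is an exclusion restriction, and it rules out moral hazard. All statements may be read conditionally on observed characteristics. We assume nothing about how insurers compete.

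For each menu in a given set, the analyst observes the joint distribution of the chosen coverage, the number of accidents and their damages. We therefore treat $H$ as known, except in Section 4.2. A feature of the model is *identified* if it is the same in all structures that satisfy the maintained assumptions and generate these observables.

## 3 Identification with Unrestricted Heterogeneity

This section places no restriction on the dimension of heterogeneity or on the dependence among preferences, beliefs and accidents. We require the following regularity.

**Assumption A2:** *There are a constant $C\ge1$ and a finite function $\bar G$, not necessarily known, such that for every insuree*

*(i) $k(y)=\sum_{n\ge1}\kappa_ny^n/n!$ with $|\kappa_n|\le C^n$, and $k'\ge1/C$ on $[0,\infty)$,*

*(ii) $\mu\ge1/C$, and $G(z)\le\bar G(z)$ for all $z\ge1$.*

Here $\kappa_1=1$, $\kappa_2$ is absolute risk aversion, $\kappa_3/\kappa_2$ is prudence, and so on. CARA is the case $\kappa_n=a^{n-1}$. The class also contains mixtures of CARA utilities with bounded coefficients and polynomials with positive derivative. As $C$ grows, it approximates every increasing continuous utility on any bounded range. Assumption A2-(ii) allows Poisson beliefs with bounded mean, mixtures of them, and the single-accident model. The admissible sequences $(\kappa,\pi)$ form a compact set in the product topology, so A2 plays the role of the compact support in APV.

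### 3.1 Case 1: Two Coverages

Consider a menu $\{(t_1,d_1),(t_2,d_2)\}$ with $d_2<d_1$. Define the insuree's reservation premium $W$ by $V(W,d_2)=V(t_1,d_1)$. He chooses the second coverage if and only if $t_2\le W$.

**Assumption A3:** *There are a premium $t_1$, an open interval $T_2$, and open intervals $I_1,I_2\subset(0,\bar d)$ with $I_2$ below $I_1$, such that*

*(i) all menus with $(d_1,t_2,d_2)\in I_1\times T_2\times I_2$ are observed,*

*(ii) $W\in T_2$ almost surely for each $(d_1,d_2)\in I_1\times I_2$,*

*(iii) $S$ is not real analytic on any open subinterval of $I_1\cup I_2$.*

Unlike APV, we need the deductibles to vary, but $I_1$ and $I_2$ may be arbitrarily short. Assumption A3-(ii) parallels their full support assumption. It does not require large variation. If all pairs from some open set of coverages are observed, however small this set is, then A3-(i,ii) hold. Indeed, by Lemma 1 below, $W-t_1$ is uniformly small when $I_1$ and $I_2$ are short and adjacent.

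Assumption A3-(iii) holds when the damage density is proportional to $e^{g}$ with $g$ nowhere analytic. Such $g$ form a residual set among continuous functions and also among infinitely differentiable ones (Morgenstern, 1954). The usual parametric families violate it, and we return to this point in Sections 3.2 and 5.

The argument has three steps. The first extends $W$ to contracts other than deductibles. Let $\Gamma$ be the circle $|a|=2C$ in the complex plane, and let $X$ be the Banach space of continuous complex functions on $\Gamma$. A contract that leaves the insuree with a loss per accident distributed as $\nu$ on $[0,\bar d]$ is represented by

$$\phi_\nu(a)=\int e^{a\xi}\,d\nu(\xi).$$

This is an element of $X$. The deductible $d$ corresponds to $\phi^d$ in (1), and full coverage to the constant $1$.

Let $b(a)=\sum_{n\ge1}\kappa_na^{-n-1}$. By the residue theorem, $k(y)=(2\pi i)^{-1}\oint_\Gamma e^{ay}b(a)\,da$. Every utility in A2 is thus a complex mixture of CARA utilities, and expected disutility equals

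$$V(t,\phi)=\frac1{2\pi i}\oint_\Gamma e^{at}\,G(\phi(a))\,b(a)\,da. \tag{3}$$

Let $\mathcal K$ be the set of pairs $(\phi_{\nu_1},\phi_{\nu_2})$ such that $\nu_1$ first-order stochastically dominates $\nu_2$. This set is convex. For $(\phi_1,\phi_2)\in\mathcal K$, define $W\ge t_1$ by $V(W,\phi_2)=V(t_1,\phi_1)$, and let

$$\Psi_{nj}(\phi_1,\phi_2)=\mathrm E\big[(W-t_1)^n\,\mathbf 1(J=j)\big],\qquad n,j=0,1,\ldots$$

**Lemma 1:** *Under A2, there are constants $M$ and $\rho>0$ such that $0\le W-t_1\le M\|\phi_1-\phi_2\|$ on $\mathcal K$ for every insuree. Around each point of $\mathcal K$, $\Psi_{nj}$ extends holomorphically to a product of two open balls of radius $\rho$ in $X$.*

By A1-(iii) and A3-(i,ii), varying $t_2$ identifies the joint distribution of $(W,J)$ for each pair of observed deductibles. Hence $\Psi_{nj}(\phi^{d_1},\phi^{d_2})$ is identified on $I_1\times I_2$.

The second step shows that these values determine $\Psi_{nj}$ on all of $\mathcal K$. Let $\gamma(\xi)\in X$ be the function $a\mapsto ae^{a\xi}$, and let $Y$ be the closed linear span of $\{\gamma(\xi):0\le\xi\le\bar d\}$. Integration by parts, as in (1), shows that every $\phi_\nu$ belongs to $1+Y$. By (1), the curve $d\mapsto\phi^d$ has velocity $S(d)\gamma(d)$.

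**Lemma 2:** *Let $\Psi$ be holomorphic on an open ball $\mathcal B\subset X$ centered at $\phi^{d_0}$. Suppose that $\Psi(\phi^d)=0$ for all $d$ in an open interval around $d_0$ on which $S$ is nowhere analytic. Then $\Psi=0$ on $\mathcal B\cap(1+Y)$.*

Take two observationally equivalent structures, and choose $C$ and $\bar G$ large enough for both. Let $\Delta$ be the difference between their functions $\Psi_{nj}$. Fix a pair of deductibles in $I_1\times I_2$, and let $\mathcal B_1\times\mathcal B_2$ be the balls of Lemma 1 around the corresponding point of $\mathcal K$.

Apply Lemma 2 to the first argument of $\Delta$, for each nearby $d_2$. This gives $\Delta(\phi_1,\phi^{d_2})=0$ for all $\phi_1\in\mathcal B_1\cap(1+Y)$. Then apply it to the second argument, for each such $\phi_1$. It follows that $\Delta=0$ on $\mathcal K\cap(\mathcal B_1\times\mathcal B_2)$. Any other point of $\mathcal K$ is joined to the center by a segment in $\mathcal K$. On this segment $\Delta$ is real analytic by Lemma 1, and it vanishes near one end. Hence $\Delta=0$ on $\mathcal K$. Since $W$ is bounded, the joint distribution of $(W,J)$ is identified at every point of $\mathcal K$.

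The third step chooses convenient points of $\mathcal K$. Let $\phi_2=1$. Let $\nu_1$ put mass $\varepsilon p_i$ on $\xi_i\in[0,\bar d]$, $i=1,\ldots,q$, and the remaining mass on zero, where $p_i\ge0$. Then

$$k(W)=k(t_1)+\varepsilon\mu\sum_ip_i\,[k(t_1+\xi_i)-k(t_1)]+O(\varepsilon^2).$$

Therefore

$$\lim_{\varepsilon\downarrow0}\frac{W-t_1}{\varepsilon}=\sum_ip_iZ(\xi_i),\qquad Z(\xi)=\mu\,\frac{k(t_1+\xi)-k(t_1)}{k'(t_1)}. \tag{4}$$

The convergence is bounded by Lemma 1. Thus $\mathrm E[(\sum_ip_iZ(\xi_i))^n\mathbf 1(J=j)]$ is identified for all $p\ge0$. This is a polynomial in $p$, and its coefficients give all mixed moments of $(Z(\xi_1),\ldots,Z(\xi_q))$ on the event $J=j$. Because $Z$ is continuous and uniformly bounded, the joint distribution of $J$ and the random function $Z$ is identified.

Now $Z$ determines $\mu=Z'(0)$. It also determines $k'$ on $[t_1,t_1+\bar d]$ up to a factor, and hence $k$, by analyticity and the normalization at zero. The map $(k,\mu)\mapsto Z$ is a continuous injection on a compact set, so its inverse is continuous. The joint distribution of $(k,\mu,J)$ is therefore identified.

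Lastly, suppose that $J$ is Poisson with a bounded latent mean $\theta$, conditionally on $(\theta,k,\pi)$. For any event $E$ defined by $(k,\pi)$,

$$\mathrm E\big[J(J-1)\cdots(J-n+1)\,\mathbf 1_E\big]=\mathrm E\big[\theta^n\mathbf 1_E\big]. \tag{5}$$

These moments determine the distribution of $\theta$ on $E$, which is the Poisson mixture argument of APV. We obtain our main result.

**Proposition 1:** *Suppose that two coverages are offered and all accidents are observed. Under A1–A3,*

*(i) the joint distribution of the utility function $k$, the perceived risk $\mu$ and the number of accidents $J$ is identified,*

*(ii) the joint distribution of $(W,J)$ is identified for every pair of contracts in $\mathcal K$,*

*(iii) if $J$ is Poisson with bounded mean $\theta$ given $(\theta,k,\pi)$, the joint distribution of $(k,\mu,\theta)$ is identified.*

Part (ii) covers coinsurance and policy limits, although only deductibles are observed. We do not claim that $\pi$ is identified beyond its mean. When beliefs are Poisson or allow a single accident, $\mu$ determines $\pi$, and choices from every counterfactual menu are identified.

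### 3.2 Case 2: Many Coverages

We now drop A3-(iii). Identification can then fail, and no fixed number of coverages restores it.

**Proposition 2:** *Let $H$ be uniform and let $K$ be any positive integer. There are two mutually singular distributions of $k$, both satisfying A2, that generate the same observables on every menu of at most $K$ coverages. This holds even if all insurees have the same known Poisson risk and their absolute risk aversion is positive, bounded and decreasing in wealth.*

Menus of unbounded size do suffice when beliefs are Poisson. Fix $t_0>0$ and a sequence of deductibles $d_i\downarrow0$. Suppose that we observe every menu made of the full coverage $(t_0,0)$ and finitely many coverages $(t_i,d_i)$ with $t_i\in[0,t_0]$.

Define $\tau(d)$ by $V(\tau(d),d)=k(t_0)$. Under A2, $V(0,d)=O(d)$ uniformly across insurees, while $k(t_0)\ge t_0/C$. After dropping finitely many deductibles, $\tau(d_i)\in[0,t_0]$ is thus well defined for everyone. Full coverage is chosen if and only if $\tau(d_i)\le t_i$ for each offered $i$. Hence the joint distribution of $J$ and the sequence $(\tau(d_i))_i$ is identified.

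**Lemma 3:** *Under A1 and A2 with Poisson beliefs, the sequence $(\tau(d_i))_i$ determines $(k,\mu)$.*

The proof recovers Taylor coefficients one at a time, as Green, Lau and Polemarchakis (1979) do for asset demands. The map from $(k,\mu)$ to the sequence is again a continuous injection on a compact set, which gives the next result.

**Proposition 3:** *Suppose that the above menus and all accidents are observed, and that beliefs are Poisson, though not necessarily correct. Under A1 and A2, the joint distribution of $(k,\mu,J)$ is identified.*

## 4 Identification with Ordered Risk Aversion

We return to two coverages and drop A2 and A3. Without analyticity, the shape of $k$ over modest losses does not determine its shape over large ones. We keep the Poisson risk and the ordering of APV, but leave the family of utilities unknown.

**Assumption A4:**

*(i) Beliefs are Poisson with mean $\theta\in(0,\bar\theta]$, and $J$ is Poisson with mean $\theta$ given $(\theta,k)$.*

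*(ii) $k$ is twice continuously differentiable, and $A=k''/k'$ is bounded and nondecreasing in the expense $y$.*

*(iii) Given $\theta$, the distribution of $A$ is carried by a set of functions any two of which are ordered pointwise.*

Assumption A4-(ii) says that absolute risk aversion is nonincreasing in wealth. The ordered set in A4-(iii) is unknown and may vary with $\theta$. APV is the special case where $A$ is constant for each insuree.

The analyst observes all pairs of coverages from a bounded rectangle $T\times I$, where $T=(\underline t,\bar t)$ and $I=(\underline d,d^*)$ with $0\le\underline d<d^*<\bar d$.

### 4.1 Case 3: Full Damage Distribution

Let

$$m(t,d)=\partial_tV(t,d)=\mathrm E[k'(t+L(d))],\qquad \sigma(t,d)=\frac{\partial_dV(t,d)}{\partial_tV(t,d)}.$$

Thus $\sigma$ is the marginal willingness to pay for a lower deductible.

**Lemma 4:** *Under A1 and A4-(i,ii), $V$ and $m$ are continuously differentiable, with*

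$$\partial_dV(t,d)=\theta S(d)\,m(t+d,d),\qquad \partial_dm(t,d)=\theta S(d)\,\partial_tm(t+d,d). \tag{6}$$

*Moreover, $\sigma$ is nondecreasing in $t$ and, for a given $\theta$, in the function $A$.*

We proceed in three steps. The first identifies the distribution of $(\theta,\sigma)$. Consider the menu $\{(t,d),(t+\varepsilon s,d-\varepsilon)\}$. For small $\varepsilon$, an insuree chooses the second coverage if $s<\sigma(t,d)$ and the first if $s>\sigma(t,d)$. Applying (5) to the event that the second coverage is chosen identifies the joint distribution of $\theta$ and the choice. Letting $\varepsilon\downarrow0$ at values $s$ that are not atoms identifies the joint distribution of $(\theta,\sigma(t,d))$.

By A4-(iii) and Lemma 4, the events $\{\sigma(t_i,d_i)\le s_i\}$ are nested given $\theta$. The conditional probability of their intersection is thus the smallest of their conditional probabilities. This identifies the joint distribution of $\theta$ and the continuous function $\sigma$ on $T\times I$. It remains to recover one insuree's utility from his $\theta$ and $\sigma$.

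The second step recovers $m$ on the observed premiums. Suppose that $\bar t-\underline t>2\underline d$, and let $I_0=\{d\in I:2d<\bar t-\underline t\}$. Let $\alpha=\partial_t\log m$, and define the known function $r=\log[\sigma/(\theta S)]$. By (6),

$$r(t,d)=\log m(t+d,d)-\log m(t,d),$$

so $r$ is continuously differentiable. Let a superscript $+$ denote evaluation at $(t+d,d)$. Then

$$\partial_tr=\alpha^+-\alpha,\qquad \partial_d\log m=\sigma\alpha^+=\sigma(\alpha+\partial_tr). \tag{7}$$

Differentiating $r$ with respect to $d$, and using (7) at $(t,d)$ and at $(t+d,d)$, gives

$$\partial_dr=\alpha^++\sigma^+\big[\alpha^++(\partial_tr)^+\big]-\sigma\alpha^+.$$

Hence

$$\alpha^+=\frac{\partial_dr-\sigma^+(\partial_tr)^+}{1+\sigma^+-\sigma}. \tag{8}$$

The denominator is at least one by Lemma 4. The right-hand side is known whenever $t$ and $t+d$ lie in $T$. Thus (8) gives $\alpha(\cdot,d)$ on $(\underline t+d,\bar t)$, and (7) gives it on $(\underline t,\bar t-d)$. These two intervals cover $T$ when $d\in I_0$. By (7), both partial derivatives of $\log m$ are now known on $T\times I_0$. Hence $m$ is known there up to a constant factor.

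The third step goes beyond the observed premiums. Write (6) as

$$\partial_tm(t+d,d)=\frac{\partial_dm(t,d)}{\theta S(d)}. \tag{9}$$

Suppose that $m$ is known on the open set $\{(t,d):\underline t<t<\bar t+jd,\ d\in I_0\}$. Then (9) gives $\partial_tm(\cdot,d)$ on $(\underline t+d,\bar t+(j+1)d)$. This interval overlaps the one on which $m(\cdot,d)$ is known, so integration extends $m$ from $j$ to $j+1$. By induction, $m$ is known on $(\underline t,\infty)\times I_0$ up to the same factor.

To pass from $m$ to $k'$, let $P_df(t)=\mathrm E[f(t+\min(D,d))]$. Let $\bar a$ bound $|A|$. The operator $P_d$ is bounded on the continuous functions on $(\underline t,\infty)$ with finite norm $\sup_t|f(t)|e^{-\bar at}$, and this space contains $k'$. Since $N$ is Poisson, $m(\cdot,d)=e^{\theta(P_d-1)}k'$. Therefore

$$k'=e^{\theta}\sum_{j\ge0}\frac{(-\theta)^j}{j!}\,P_d^{\,j}\,m(\cdot,d)\qquad\text{on }(\underline t,\infty). \tag{10}$$

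The unknown factor cancels in $A=k''/k'$. Equations (7)–(10) express $A$ as a measurable function of $(\theta,\sigma)$, which proves the following.

**Proposition 4:** *Suppose that all pairs of coverages from $T\times I$ and all accidents are observed, and that $\bar t-\underline t>2\underline d$. Under A1 and A4, the joint distribution of $\theta$ and the function $A$ on $(\underline t,\infty)$ is identified.*

The utility function is thus identified, up to an affine transformation, at every wealth below $w-\underline t$. The interval of deductibles may be arbitrarily short. If it reaches zero, so may the interval of premiums. The unbounded number of accidents is essential, since with at most one accident, choices would not depend on $k$ beyond $\bar t+d^*$. The condition on premiums cannot be weakened by more than a factor of two.

**Lemma 5:** *If $\bar t-\underline t<\underline d$, then $A$ is not identified on $(\underline t,\infty)$ under A1 and A4, even if all insurees are identical.*

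### 4.2 Case 4: Truncated Damage Distribution

Suppose now that an accident is observed only when its damage exceeds the chosen deductible. The number of accidents with damage above $d^*$ is observed under every coverage. It is Poisson with mean $\lambda=\theta S(d^*)$. Damages reported under deductibles close to $\underline d$ identify $S(\xi)/S(d^*)$ for all $\xi>\underline d$. Hence $\lambda$ determines $\theta S(\xi)$ for $\xi>\underline d$.

The argument of Section 4.1 up to (9) uses $\theta$ and $S$ only through this product. It therefore identifies the joint distribution of $\lambda$ and of $m$, up to a factor, on $(\underline t,\infty)\times I_0$. Equation (10) is no longer available because it involves small damages. For $d_0\in I_0$ and any $d\ge d_0$, however, we have $m(\cdot,d)=e^{\theta(P_d-P_{d_0})}m(\cdot,d_0)$, where

$$\theta(P_d-P_{d_0})f(t)=\int_{d_0}^{\bar d}\big[f(t+\min(\xi,d))-f(t+d_0)\big]\,\theta\,dH(\xi).$$

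This operator is known given $\lambda$. By (6), both partial derivatives of $V$ are then known up to a common factor.

**Proposition 5:** *Suppose that all pairs of coverages from $T\times I$ are observed, that accidents are observed only above the deductible, and that $\bar t-\underline t>2\underline d$. Under A1 and A4, the joint distribution of $\lambda$ and of the preference over all coverages with $t>\underline t$ and $\underline d<d\le\bar d$ is identified.*

## 5 Discussion and Model Restrictions

### 5.1 The Regularity Conditions of Proposition 1

In practice $H$ is estimated, and its estimate is typically piecewise analytic. The next lemma shows that this does not prevent consistent estimation. Only the true distribution needs to satisfy A3-(iii).

**Lemma 6:** *Let the true structure satisfy A1–A3. Let $H_n\to H$ uniformly, and let $F_n$ be distributions of $(k,\pi)$ satisfying A2 with common bounds. Suppose that, for each $(d_1,d_2)\in I_1\times I_2$, the distribution of $W$ under $(F_n,H_n)$ converges weakly to the true one. Then the distribution of $(k,\mu)$ under $F_n$ converges weakly to the true one.*

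We claim no rate of convergence. The argument relies on analytic continuation, so convergence may be very slow.

Assumption A2-(i) excludes constant relative risk aversion, which is not defined when expenses are unbounded. Such utilities can be included if beliefs allow at most $\bar N$ accidents. Let $d'=\sup I_1$ and $E=[0,t_1+2\bar Nd']$. In place of A2-(i), suppose that $k$ is holomorphic and bounded by $C$ within distance $1/C$ of $E$, and that $k'\ge1/C$ on $E$. Then Proposition 1-(i) holds for $k$ on $E$. The Appendix gives the changes to the proof.

### 5.2 Model Restrictions

Under A1–A3, several usual assumptions become restrictions on an identified distribution. Utility is CARA if and only if $\kappa_n=\kappa_2^{n-1}$ almost surely for all $n\ge2$. Correct beliefs imply $\mathrm E[J\mid k,\mu]=\mu$. When accidents are Poisson as in Proposition 1-(iii), (5) gives

$$\mathrm E\big[(\theta-\mu)^2\big]=\mathrm E\big[J(J-1)-2\mu J+\mu^2\big].$$

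The right-hand side is identified. It measures how far insurees are from knowing their own risk, and it is zero in the APV model.

## 6 Conclusion

With uniformly analytic utilities and a generic damage distribution, choices between two exogenously varying coverages identify the joint distribution of utility, perceived risk and claims. With ordered risk aversion and known Poisson risk, they identify utility over all larger losses without any condition of analyticity. The two results rest on the features that APV brought into the identification problem, namely random damages and several accidents.

Three questions remain open. We do not know whether Proposition 1 holds for particular analytic damage distributions, such as the lognormal. Nor do we know whether large menus identify utilities that are neither analytic nor ordered. Lastly, rates of estimation remain to be found.

## Appendix

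We use standard facts on holomorphic functions on Banach spaces. See Mujica (1986).

**Proof of Lemma 1:** On $\Gamma$ we have $|b|\le1/(2C)$. Thus (3) defines a holomorphic function on $\mathbb C\times X$ with

$$|V(t,\phi)|\le e^{2C|t|}\,\bar G(\max\{1,\|\phi\|\}),$$

where we may take $\bar G$ nondecreasing. By Cauchy's estimates, the first and second derivatives of $V$ are bounded on bounded sets, uniformly across insurees.

On $\mathcal K$ we have $V(t_1,\phi_2)\le V(t_1,\phi_1)$, and $\partial_tV(t,\phi_2)\ge1/C$ for $t\ge0$. Hence $W\ge t_1$ exists and is unique, and

$$W-t_1\le C\,[V(t_1,\phi_1)-V(t_1,\phi_2)]\le M\|\phi_1-\phi_2\|.$$

Fix $(\phi_1^0,\phi_2^0)\in\mathcal K$. Let $W^0$ be its reservation premium and let $c=\partial_tV(W^0,\phi_2^0)\ge1/C$. Consider the map

$$t\mapsto t-\frac{V(t,\phi_2)-V(t_1,\phi_1)}{c}.$$

At $(\phi_1^0,\phi_2^0)$, it fixes $W^0$ and has zero derivative there. By the uniform bounds, there are $\delta,\rho>0$ such that it is a contraction of modulus $1/2$ of the disc $|t-W^0|\le\delta$ whenever both $\|\phi_i-\phi_i^0\|<\rho$. These constants depend neither on the insuree nor on the point of $\mathcal K$.

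The iterates starting from $W^0$ are holomorphic in $(\phi_1,\phi_2)$ and continuous in $(\kappa,\pi)$, and they converge uniformly. At points of $\mathcal K$ in these balls,

$$|W-W^0|\le C\,|V(W^0,\phi_2)-V(t_1,\phi_1)|\le\delta$$

once $\rho$ is small enough. The limit of the iterates therefore equals $W$ there. The expectation of a uniformly bounded measurable family of holomorphic functions is holomorphic, which gives the extension of $\Psi_{nj}$. $\Box$

**Proof of Lemma 2:** Shrink the interval so that $\phi^d\in\mathcal B$ on it. Let $\mathcal I$ be the space of holomorphic functions $\Phi(x,\xi)$ on $\mathcal B\times\mathbb C$ such that $\Phi(\phi^d,d)=0$ on this interval. For $n\ge0$, define the operator

$$B_n\Phi(x,\xi)=D_x\Phi(x,\xi)\big[\gamma^{(n)}(\xi)\big],$$

where $D_x$ is the Fréchet derivative. Let $\Phi\in\mathcal I$. Differentiating $\Phi(\phi^d,d)=0$ gives

$$\partial_\xi\Phi(\phi^d,d)+S(d)\,B_0\Phi(\phi^d,d)=0. \tag{A.1}$$

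Suppose that $B_0\Phi(\phi^{d'},d')\ne0$ for some $d'$ in the interval. Then $R=-\partial_\xi\Phi/B_0\Phi$ is holomorphic near $(\phi^{d'},d')$, and $S(d)=R(\phi^d,d)$ for $d$ near $d'$. So $x(d)=\phi^d$ solves

$$x'(d)=R(x(d),d)\,\gamma(d),\qquad x(d')=\phi^{d'}.$$

The right-hand side is holomorphic. Picard iteration gives a solution that is holomorphic in $d$ near $d'$, and by local uniqueness it equals $\phi^d$ for real $d$. Then $S(d)=R(\phi^d,d)$ is analytic near $d'$, a contradiction.

Hence $B_0\Phi\in\mathcal I$, and $\partial_\xi\Phi\in\mathcal I$ by (A.1). Since

$$B_{n+1}=\partial_\xi B_n-B_n\partial_\xi,$$

every $B_n$ maps $\mathcal I$ into itself. The function $\Psi$, viewed as constant in $\xi$, belongs to $\mathcal I$. Evaluating $B_{n_1}\cdots B_{n_p}\Psi$ at $(\phi^{d_0},d_0)$ gives

$$D^p\Psi(\phi^{d_0})\big[\gamma^{(n_1)}(d_0),\ldots,\gamma^{(n_p)}(d_0)\big]=0$$

for all $p$ and all $n_1,\ldots,n_p$.

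By the Taylor series of the entire function $\gamma$, the closed span of the vectors $\gamma^{(n)}(d_0)$ contains $Y$. By multilinearity and continuity, $D^p\Psi(\phi^{d_0})[y,\ldots,y]=0$ for every $y\in Y$ and every $p$. Thus $z\mapsto\Psi(\phi^{d_0}+zy)$ vanishes on the disc where it is defined. Since $\phi^{d_0}+Y=1+Y$, the result follows. $\Box$

**Proof of Proposition 2:** We use the Fourier construction that shows the limits of the Cramér–Wold theorem. See Cuesta-Albertos, Fraiman and Ransford (2007). Let $p=3K+1$ and

$$k(y)=k_0(y)+\sum_{n=2}^{p+1}\beta_ny^n,\qquad k_0'(y)=\frac{e^y+e^{2y}}2,\quad k_0(0)=0,$$

with $\beta$ in a small ball around zero in $\mathbb R^p$. We have $k_0'k_0'''-(k_0'')^2=e^{3y}/4$, and the perturbation changes this expression by $O(|\beta|(1+y)^pe^{2y})$. For a small enough ball, A2-(i) holds and $A$ is positive, bounded and increasing in $y$. Let beliefs and $J$ be Poisson with a fixed mean $\theta$, with $J$ independent of $\beta$.

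Then $V(t,d)=V_0(t,d)+\beta\cdot v(t,d)$, where $V_0$ corresponds to $k_0$ and $v_n(t,d)=\mathrm E[(t+L(d))^n]$. The cumulants of $L(d)$ are $\theta\,\mathrm E[\min(D,d)^q]$, $q\ge1$. They are polynomials in $d$ because $H$ is uniform. Hence

$$(\ell_i,t_i,d_i)_{i\le K}\mapsto\sum_{i=1}^K\ell_i\,v(t_i,d_i)$$

is a polynomial map from $\mathbb R^{3K}$ to $\mathbb R^{3K+1}$. Some nonzero real polynomial $Q$ vanishes on its image. The image is a cone, so we may take $Q$ homogeneous of positive degree.

Let $\psi\ne0$ be a smooth real function supported in the ball, and let $f=Q(\partial)\psi$. The Fourier transform of $f$ is a nonzero multiple of $Q\hat\psi$. Thus $f\ne0$, $\int f=0$, and $\hat f$ vanishes on the span of any $K$ vectors $v(t_i,d_i)$. The positive and negative parts of $f$, once normalized, are therefore mutually singular densities under which $(\beta\cdot v(t_i,d_i))_{i\le K}$ has the same distribution. The choice from the menu depends on $\beta$ only through this vector. $\Box$

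**Proof of Lemma 3:** Let $x_d=\tau(d)-t_0+L(d)$, so that $\mathrm E[k(t_0+x_d)]=k(t_0)$. We have $t_0-\tau(d)=O(d)$ and $0\le L(d)\le Nd$. Since $H(0)=0$, $L(d)/d\to N$ almost surely. A first-order expansion gives $(t_0-\tau(d))/d\to\mu$. The sequence thus determines $\mu$, and $x_d/d\to N-\mu$.

Suppose that $k$ and $\tilde k$ give the same sequence, and let

$$g(x)=\frac{k(t_0+x)-k(t_0)}{k'(t_0)}-\frac{\tilde k(t_0+x)-\tilde k(t_0)}{\tilde k'(t_0)}.$$

Then $\mathrm E[g(x_{d_i})]=0$ for all $i$, and $g(0)=g'(0)=0$. If $g\not\equiv0$, then $g(x)=cx^n+O(|x|^{n+1}e^{C|x|})$ for some $c\ne0$ and $n\ge2$. By dominated convergence,

$$0=\lim_i d_i^{-n}\,\mathrm E[g(x_{d_i})]=c\,\mathrm E[(N-\mu)^n].$$

All cumulants of $N$ equal $\mu>0$, so its central moments of order two or more are positive. This is a contradiction. Hence $g\equiv0$, and $k=\tilde k$ by the normalization at zero. $\Box$

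**Proof of Lemma 4:** Since $A$ is bounded, $k$, $k'$ and $k''$ grow at most exponentially. The function $L(\cdot)$ is Lipschitz with constant $N$. At a given $d$, its derivative is almost surely the number of damages above $d$. For $f=k$ or $f=k'$, dominated convergence gives

$$\partial_d\,\mathrm E[f(t+L(d))]=\sum_{j\ge1}\frac{e^{-\theta}\theta^j}{j!}\,jS(d)\,\mathrm E\Big[f'\Big(t+d+\sum_{i<j}\min(D_i,d)\Big)\Big]=\theta S(d)\,\mathrm E[f'(t+d+L(d))].$$

This expression is continuous, as are the derivatives in $t$. This proves (6).

Monotonicity follows the argument of Kihlstrom, Romer and Williams (1981). Writing $L=L(d)$, (6) gives

$$\frac{\sigma(t,d)}{\theta S(d)}=\frac{\mathrm E[k'(t+L)\,q(L)]}{\mathrm E[k'(t+L)]},\qquad q(L)=\exp\int_{t+L}^{t+L+d}A(y)\,dy.$$

The function $q$ is nondecreasing by A4-(ii). If $\tilde A\ge A$, then $\tilde k'/k'$ is nondecreasing. Two nondecreasing functions of $L$ have nonnegative covariance under any distribution. Hence replacing the weight $k'$ by $\tilde k'$ weakly raises the weighted mean of $q$. Replacing $q$ by $\tilde q\ge q$ raises it again. Thus $\sigma$ is nondecreasing in $A$. Raising $t$ by $h$ amounts to replacing $A$ by $A(\cdot+h)\ge A$, so $\sigma$ is also nondecreasing in $t$. $\Box$

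**Proof of Lemma 5:** Fix $\theta$. Let $\eta\ne0$ be smooth with compact support in $(\bar t,\underline t+\underline d)$, and let $g=e^{-\theta(P_{\underline d}-1)}\eta$. The function $g$ is smooth and vanishes on $[\underline t+\underline d,\infty)$, but not on all of $(\underline t,\infty)$.

Let $t>\underline t$ and $d\ge\underline d$. Any damage of at least $\underline d$ takes both $t+L(d)$ and $t+L(\underline d)$ beyond $\underline t+\underline d$. If there is no such damage, $L(d)=L(\underline d)$. Therefore

$$\mathrm E[g(t+L(d))]=\mathrm E[g(t+L(\underline d))]=\eta(t).$$

Take $k_0$ from the proof of Proposition 2 and replace $k_0'$ by $k_0'+\varepsilon g$. For small $\varepsilon$, A4-(ii) still holds. The function $A$ changes on $(\underline t,\infty)$ because $g$ is not proportional to $k_0'$ there. The function $m$ changes by $\varepsilon\eta(t)$, and $\eta(t)=\eta(t+d)=0$ for $(t,d)\in T\times I$. By (6), $V$ changes by a constant on $T\times I$. Choices are unchanged, and renormalizing $k$ does not affect them. $\Box$

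**Proof of Lemma 6:** The admissible $(\kappa,\pi)$ form a compact set, so every subsequence of $F_n$ has a weak limit point $F^*$. By (3) and $\partial_tV\ge1/C$, $W$ is jointly continuous in $(\kappa,\pi,H)$. Hence $(F^*,H)$ generates the true distribution of $W$ for each $(d_1,d_2)$. The argument of Section 3.1, with the indicator of $J=j$ omitted, shows that $F^*$ gives $(k,\mu)$ its true distribution. $\Box$

**Bounded Number of Accidents (Section 5.1):** Restrict attention to distributions $\nu$ on $[0,d']$. Let $\Gamma$ be a contour around this interval, at distance less than $1/(2\bar NC)$ from it. For $z\in\Gamma$, redefine

$$\phi_\nu(z)=\frac1{2\pi i}\int\frac{d\nu(\xi)}{z-\xi},\qquad \gamma(\xi)(z)=\frac1{2\pi i\,(z-\xi)^2}.$$

The constant $1$ is replaced by the transform of the unit mass at zero. The curve $\phi^d$ again has velocity $S(d)\gamma(d)$. By Cauchy's formula, (3) becomes

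$$V(t,\phi)=\sum_{j\le\bar N}\pi_j\oint\cdots\oint k(t+z_1+\cdots+z_j)\prod_{i\le j}\phi(z_i)\,dz_i.$$

This function is holomorphic, and uniformly bounded for bounded $\phi$, when $t$ is within $1/(2C)$ of $[0,t_1+\bar Nd']$. That interval contains $W$, so Lemma 1 holds.

Since $\gamma$ is analytic on $[0,d']$, a continuous linear functional that annihilates every $\gamma^{(n)}(d_0)$ annihilates every $\gamma(\xi)$. By the Hahn–Banach theorem, the closed span of the former contains $Y$, so Lemma 2 holds. The third step of Section 3.1 is unchanged, with $\xi_i\in[0,d']$ and compactness given by Montel's theorem. $\Box$
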